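# When Does SignSGD Forget a Perturbation? A Functional Scaling Law for Two Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two runs of SignSGD that see the same mini-batches and start a distance $\varepsilon$ apart. In power-law kernel regression with diagonal features, the risk of one run is described by a preconditioned SGD that forgets past noise. We prove that this description fails for a pair of runs. At any fixed batch size $B\ge2$, sign disagreements cascade from low-curvature to high-curvature coordinates, and the runs separate although the loss is a convex quadratic. The spectral exponent $q$ determines how fast. In infinite dimension, separation takes of order $\log\log(1/\varepsilon)$ steps if $q<2$, $\log(1/\varepsilon)$ steps if $q=2$, and $\varepsilon^{-(1-2/q)}$ steps if $q>2$. Afterwards, the mean squared prediction gap follows a functional scaling law (FSL) that does not involve $\varepsilon$. For $q<2$ it is the square of the noise term in the risk FSL. For $q>2$ it is that noise term with the learning rate cubed instead of squared. Consequently, one training example influences SignSGD polynomially more than it influences the effective preconditioned SGD. All results concern the discrete algorithm with its exact mini-batch noise.

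## 1 Introduction

Training runs that share a random seed can end at different models. Changing one bit or one weight is enough (Summers and Dinneen, 2021; Kwok et al., 2025), and similar sensitivity appears in language-model pre-training with AdamW (Liu et al., 2026). On a convex quadratic, small-step SGD has no such sensitivity.

SignSGD might be expected to be equally stable. In power-law kernel (PLK) regression, Wang et al. (2026) show that noise smooths the sign operator into the preconditioner $H^{-1/2}$. For an SDE model of the algorithm, they obtain the FSL

$$
\mathbb E[\mathcal E(\theta_N)]\asymp t_N^{-2s}+\sum_{l<N}K(t_N-t_l)\,\eta_l^2,\qquad K(t)=(1+t)^{-(2-2/q)} .
$$

Here $t_l$ is intrinsic time, and the *forgetting kernel* $K$ describes how the effect of past noise decays. We ask whether forgetting also holds along a trajectory: *if a run is perturbed and then fed the same data, does it return to the unperturbed run?*

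It does not. Let $x_k$ be the root mean squared difference between the predictions of the two runs at step $k$. Once training is long enough for the runs to separate, we show that

$$
\mathbb E[x_N^2]\asymp
\begin{cases}
\Big(\sum_{l<N}K(t_N-t_l)\,\eta_l^2\Big)^2, & q<2,\\[4pt]
\sum_{l<N}K(t_N-t_l)\,\eta_l^3, & q>2,
\end{cases}
$$

however small the initial perturbation was. Two further results accompany this law.

- **Predictability horizon** (Section 4.1). We determine the separation time up to constants, as a function of the perturbation, the learning rate and the dimension. It has a phase transition at $q=2$.
- **Influence of one example** (Section 4.2). Under the rate-optimal learning rate (LR) schedule, replacing one example produces a gap polynomially larger than in the effective preconditioned SGD.

**Related work.** Xiao et al. (2025), Kim et al. (2026) and Wang et al. (2026) describe the risk of a single SignSGD run, the last within the FSL framework of Li et al. (2025). Known stability theory gives worst-case bounds for pairs of runs (Hardt et al., 2016; Bassily et al., 2020). We know of no earlier horizon or scaling law for the gap between SignSGD runs. The idea that errors cascade across scales, with a spectral exponent deciding predictability, is due to Lorenz (1969). Appendix A gives further comparisons.

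## 2 Preliminaries

**Notation.** Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the batch size $B$ and on the fixed parameters in Assumptions 1–3. They do not depend on $N$, $d$, $\varepsilon$ or the particular schedule. The number of steps $N$ is always assumed to exceed such a constant. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Problem setup

Features are $\phi\sim\mathcal N(0,H)$ with $H=\operatorname{diag}(\lambda_j)_{j\le d}$ and $d\in\mathbb N\cup\{\infty\}$. Labels are $y=\langle\phi,\theta^*\rangle+\sigma\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $\phi$. The excess risk is $\mathcal E(\theta)=\frac12\|H^{1/2}(\theta-\theta^*)\|^2$. We write $\rho_j=\sqrt{\lambda_j}$.

**Assumption 1 (Power-law model).** We have $\sigma\asymp1$, $\lambda_j\asymp j^{-q}$ and $\lambda_j|\theta_j^*|^2\lesssim j^{-1-sq}$, where $q>1$ and $s>0$.

Each step of SignSGD uses $B$ fresh independent samples:

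$$
g_k=\frac1B\sum_{i=1}^B\big(\langle\phi_{k,i},\theta_k\rangle-y_{k,i}\big)\phi_{k,i},\qquad
\theta_{k+1}=\theta_k-\eta_k\operatorname{sgn}(g_k),\qquad 0\le k<N .
$$

Since $B$ is fixed, we omit the factor $\sqrt B$ from intrinsic time. We set

$$
t_k=\sum_{l<k}\eta_l,\qquad T=t_N,\qquad \eta=\eta_0,\qquad \bar{\mathcal N}=\eta\int_0^TK(t)\,dt .
$$

The quantity $\bar{\mathcal N}$ is the peak order of the noise term in the risk FSL.

**Assumption 2 (Schedule).** The schedule is positive and non-increasing. For fixed $\kappa,\gamma\in(0,1)$, it satisfies $\eta_l\ge\kappa\eta$ for $l\le N/2$, $T\ge N^{\gamma}$ and $\bar{\mathcal N}\le N^{-\gamma}$.

This allows constant, cosine, stable–decay and power-decay shapes. The last two conditions make both terms of the risk FSL polynomially small. In particular $T\asymp\eta N$ and $1/N\le\eta\lesssim N^{-\gamma}$.

### 2.2 Two coupled runs

Let $\theta_k$ and $\theta'_k$ be two runs with the same schedule and the same mini-batches. Their **gap** is

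$$
x_k=\|H^{1/2}(\theta_k-\theta_k')\|,\qquad \varepsilon=x_0 .
$$

**Assumption 3 (Initialization).** The initial points are deterministic, with $\|\theta_0\|_\infty,\|\theta_0'\|_\infty\le\eta/\kappa$.

The direction of the perturbation is arbitrary. For $0<\varepsilon\le\eta/4$, define the **horizon**

$$
h(\varepsilon)=\frac1{d\varepsilon}+
\begin{cases}
\eta^{-1}+\log\log(\eta/\varepsilon), & q<2,\\
\eta^{-1}\log(\eta/\varepsilon), & q=2,\\
\eta^{-1}(\eta/\varepsilon)^{1-2/q}, & q>2.
\end{cases}
\tag{1}
$$

For larger $\varepsilon$, set $h(\varepsilon)=h(\eta/4)$.

## 3 Functional scaling law for the gap

> **Theorem 1 (FSL for two runs).** Suppose Assumptions 1–3 hold, $B\ge2$ and $s\ge\frac12-\frac1q$. There is a constant $C_0$ such that, if $\varepsilon>0$, $N\ge C_0h(\varepsilon)$ and $d\ge C_0T^{2/q}$, then
> $$
> \mathbb E[x_N^2]\asymp
> \begin{cases}
> \Big(\sum_{l<N}K(T-t_l)\,\eta_l^2\Big)^2, & q<2,\\[4pt]
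> \sum_{l<N}K(T-t_l)\,\eta_l^3, & q>2.
> \end{cases}
> \tag{2}
> $$
> At $q=2$, we have $\eta^2\lesssim\mathbb E[x_N^2]\lesssim\eta^2\log^2T$. The upper bounds hold without the three conditions on $\varepsilon$, $h$ and $d$.

Appendix D contains the proof. The condition on $s$ excludes only the super-hard regime of Wang et al. (2026), and it is automatic for $q\le2$. Truncating the schedule gives the same law at intermediate steps that meet the hypotheses.

**The size of the perturbation is forgotten.** The right side of (2) does not contain $\varepsilon$. Past the horizon, a rounding error in one weight and a full-step change in every weight leave gaps of the same order. For a constant LR and $q\neq2$, the root mean squared gap has the order of the noise term in the risk FSL.

**The lower bound does not come from rare events.** It follows from a bound on the time-averaged gap that holds with probability at least $1/2$ (Proposition 10).

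## 4 When do two runs separate, and by how much?

### 4.1 Predictability horizon

We say that the runs have separated once their gap is comparable to one update.

**Theorem 2 (Separation time).** Suppose Assumptions 1–3 hold and $B\ge2$. For every $\delta\in(0,1)$ there are $c_\delta\in(0,1)$ and $C_\delta$ with the following property. Let $N\ge C_\delta$ and $0<\varepsilon\le c_\delta\eta/4$, and put $N_{\rm sep}=\inf\{k\le N:x_k\ge c_\delta\eta\}$. Then

$$
\mathbb P\big(N_{\rm sep}\le h(\varepsilon)/C_\delta\big)\le\delta .
$$

If $C_\delta h(\varepsilon)\le N/2$, then also

$$
\mathbb P\big(N_{\rm sep}>C_\delta h(\varepsilon)\big)\le\delta .
$$

For $B=1$, both statements hold with $1/\varepsilon$ in place of $h(\varepsilon)$.

The proof is in Appendix C. Solving $h(\varepsilon)\asymp N$ gives the precision needed to keep two runs together throughout training.

| Regime | Largest tolerable $\varepsilon$ | Bits needed when $d=\infty$ |
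|---|---|---|
| $B=1$ | $1/N$ | $\Theta(\log N)$ |
| $B\ge2$, $q>2$ | $\max\{(Nd)^{-1},\ \eta T^{-q/(q-2)}\}$ | $\Theta(\log N)$ |
| $B\ge2$, $q=2$ | $\max\{(Nd)^{-1},\ \eta e^{-\Theta(T)}\}$ | $\Theta(T)$ |
| $B\ge2$, $q<2$ | $\max\{(Nd)^{-1},\ \eta\exp(-e^{\Theta(N)})\}$ | $e^{\Theta(N)}$ |

Adding features can therefore make a run harder to reproduce long after they have stopped mattering for the risk.

### 4.2 Data scaling and the influence of one example

Let $D=NB$ and $\alpha=s+1/q>1/2$. In the SDE model of Wang et al. (2026), the schedule

$$
\eta_k=\eta\,(1-k/N)^p,\qquad \eta\asymp D^{-1+1/(2\alpha)},\qquad p>\max\{0,\tfrac q2-1\}
\tag{3}
$$

attains the minimax rate $D^{-s/\alpha}$. We compare SignSGD with its effective description, the preconditioned SGD

$$
\theta_{k+1}=\theta_k-c_P\,\eta_kH^{-1/2}g_k,\qquad c_P>0\text{ fixed}.
\tag{4}
$$

Under Assumptions 1–3, two runs of (4) satisfy $\mathbb E[x_k^2]\le2\varepsilon^2$ at every step (Appendix E).

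**Corollary 3 (One replaced example).** Suppose Assumption 1 holds with $d=\infty$, $q\ne2$ and $\alpha>1/2$. Let $B\ge2$ and use the schedule (3) with fixed $p$. Start both runs at zero, and replace one example in the first batch of the second run by an independent copy. Then

$$
\mathbb E[x_N^2]\lesssim D^{-1-s/\alpha}\quad\text{for (4)},\qquad
\mathbb E[x_N^2]\asymp D^{-1-s/\alpha}\cdot D^{\frac1{\alpha\min\{q,2\}}}\quad\text{for SignSGD}.
$$

For $q<2$, the squared gap of SignSGD is $D^{-2s/\alpha}$, the square of the minimax rate.

## 5 Why does SignSGD amplify perturbations?

This section gives intuition and is not used in the proofs.

### 5.1 Sign flips and the cascade

Coordinate $j$ *flips* at a step if the two runs update it in opposite directions. All coordinates see the same residuals, so each flips with probability of order $x_k$, even one on which the runs currently agree. This effect is absent if gradient noise is modeled as additive and shared. For $B=1$, all coordinates flip together. For $B\ge2$, they flip nearly independently.

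Call $A=\sum_{l<k}x_l$ the *exposure*. While $A\ll1$, about a fraction $A$ of the coordinates has flipped. The smallest flipped index is about $1/A$, and it contributes $\eta A^{q/2}$ to the gap. Hence

$$
\frac{dA}{dk}\approx\varepsilon+\eta A^{q/2}.
$$

This equation gives the horizons for $q\ge2$. For $q<2$, it leaves zero in time $O(1/\eta)$ even as $\varepsilon\to0$. Only the discreteness of the steps then delays the cascade, which accounts for the $\log\log$ term.

### 5.2 Saturation

A flip has size $2\eta_l$ and probability of order $x_l$, so it injects variance of order $\eta_l^2x_l$. The smoothed sign dissipates this variance through the kernel $K$:

$$
x_k^2\approx\sum_{l<k}K(t_k-t_l)\,\eta_l^2\,x_l .
$$

For (4), the last factor is $x_l^2$ and the zero solution is stable. With the first power, zero is unstable and a nonzero solution exists. If $q>2$, the kernel is integrable and $x_l$ is of order $\eta_l$ at the times that matter. If $q<2$, the sum is spread over the whole run and $x_l$ is of order $\bar{\mathcal N}$. These are the two cases of (2).

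## 6 Concluding remarks

Noise smooths the mean of a sign update, but each realized update remains discontinuous. A pair of runs detects the discontinuity, and the same kernel that governs the risk determines the resulting gap.

Three questions remain open:

- **Growing batches.** Our constants depend on $B$, so the results do not cover batch sizes that grow with $D$.
- **Remaining regimes.** Theorem 1 leaves a logarithmic factor at $q=2$, and it does not cover warmup or the super-hard regime.
- **Other optimizers.** It would be useful to know how momentum and the smoother normalization of Adam change the cascade.

# Appendix

## A Additional related work

**Algorithmic stability.** Small-step SGD is non-expansive on smooth convex losses (Hardt et al., 2016). Bassily et al. (2020) construct nonsmooth convex losses on which one changed example separates two runs by order $\eta\sqrt N$. Boudou et al. (2026) study the loss of non-expansiveness under non-affine gradient aggregation. These are worst-case statements. We give matching bounds for a fixed Gaussian model and every direction of perturbation.

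**Non-Lipschitz error growth.** Threshold units disagree with probability proportional to the size of an input perturbation, which makes errors grow faster than exponentially. This mechanism is known for networks of binary neurons (van Vreeswijk and Sompolinsky, 1998). Eyink and Bandak (2020) discuss how non-Lipschitz dynamics can forget the size of an initial error. Our contribution is to show that these effects occur in SignSGD and to prove their rates.

**Comparison with Wang et al. (2026).** We use their model, their spectral-sum estimate and their formula for the mean mini-batch sign. Their FSL concerns an SDE, so we prove the single-run bound that we need directly (Lemma 6).

## B Basic estimates

Put $u_k=H^{1/2}(\theta_k-\theta^*)$, define $u'_k$ likewise, and let $v_k=u_k-u_k'$, so that $x_k=\|v_k\|$. These vectors lie in $\ell^2$ because $\sum_j\lambda_j<\infty$. Let $\mathcal F_k$ be generated by the first $k$ batches, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

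For fixed $a>1$ and $c>0$, Wang et al. (2026, Appendix D.1) prove

$$
\sum_{j\ge1}j^{-a}e^{-c\rho_jt}\asymp(1+t)^{-2(a-1)/q},\qquad t\ge0.
\tag{5}
$$

In particular $\sum_j\lambda_je^{-c\rho_jt}\asymp K(t)$. The lower bound uses only indices $j\asymp(1+t)^{2/q}$, so it remains valid for $t\le T$ when $d\ge C_0T^{2/q}$. Since $\eta\le1$, we have $K(t_k-t_{l+1})\asymp K(t_k-t_l)$, and Riemann sums of such kernels are comparable to their integrals.

### B.1 One step

Condition on $\mathcal F_k$ and drop the index $k$. For $j\ge1$, let $Z_j\in\mathbb R^B$ list the values of $\phi_j/\rho_j$ over the batch, and let $Z_0$ list the values of $-\xi$. These are independent standard Gaussian vectors. Write $Zw=\sum_{j\ge1}w_jZ_j$, and write $Z_j=\chi_j\omega_j$ with $\chi_j=\|Z_j\|$. The residuals and signs of the two runs are

$$
r=\sigma Z_0+Zu,\qquad r'=r-Zv,\qquad
\zeta_j=\operatorname{sgn}\langle\omega_j,r\rangle,\qquad \zeta_j'=\operatorname{sgn}\langle\omega_j,r'\rangle .
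$$

Let $f_j=\zeta_j-\zeta_j'\in\{0,\pm2\}$, and let $F_j=\{f_j\ne0\}$ be the flip event. The update is $v_j\mapsto v_j-\eta_k\rho_jf_j$.

**Lemma 4 (Flip probabilities).**

(a) In every state, $\mathbb P(F_j)\le Cx$.

Suppose also that $\|u\|,\|u'\|\le R$, and let constants depend on $R$.

(b) If $B\ge2$ and $i\ne j$, then $\mathbb P(F_i\cap F_j)\le Cx^{3/2}$.

(c) If $B\ge2$, then $\mathbb P\big(\bigcup_{j\in I}F_j\big)\ge c\min\{1,|I|x\}$ for every finite set $I$.

(d) If $B=1$, then all $F_j$ coincide almost surely, and $\mathbb P(F_j)\ge cx$.

*Proof.* (a) Given the features, $\langle\omega_j,r\rangle$ is Gaussian with variance $\sigma^2$. A flip requires it to lie between $0$ and $\langle\omega_j,Zv\rangle$. Hence $\mathbb P(F_j)\le C\,\mathbb E\|Zv\|\le Cx$.

(b) For $w\in\ell^2$, define

$$
[w]=|w_i|\chi_i+|w_j|\chi_j+\Big\|\sum_{l\ne i,j}w_lZ_l\Big\|.
$$

Then $\|Zw\|\le[w]$, and every fixed moment norm of $[w]$ is $O(\|w\|)$. The directions $\omega_i$, $\omega_j$ and the pair $([u],[v])$ are mutually independent.

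Given the features, the density of $r$ at $z$ is at most $C\exp\big(-(\|z\|-[u])_+^2/2\sigma^2\big)$. A flip of $j$ forces $|\langle\omega_j,r\rangle|\le[v]$, and likewise for $i$. For $B\ge2$ and fixed $z$, we have $\mathbb P(|\langle\omega_j,z\rangle|\le a)\le Ca/\|z\|$. Therefore, for every Borel set $S\subset\mathbb R^B$,

$$
\mathbb P(F_i\cap F_j,\ r\in S)\le C\,\mathbb E\int_Se^{-(\|z\|-[u])_+^2/2\sigma^2}\min\Big\{1,\frac{[v]}{\|z\|}\Big\}^2dz .
\tag{6}
$$

Take $S=\mathbb R^B$ and use $\min\{1,a\}^2\le a^{3/2}$. Since $\|z\|^{-3/2}$ is locally integrable, the right side is at most $C\,\mathbb E\big[[v]^{3/2}(1+[u])^B\big]\le Cx^{3/2}$.

(c) Take $S=\{1\le\|z\|\le3\}$. The right side of (6) is then at most $Cx^2$. We next show that $\mathbb P(F_j,\ r\in S)\ge cx$.

We have $\langle\omega_j,Zv\rangle=\chi_jv_j+(x^2-v_j^2)^{1/2}\xi'$, with $\xi'$ standard Gaussian and independent of $\chi_j$. Hence $|\langle\omega_j,Zv\rangle|\ge x$ with probability at least some $c_1>0$. By Markov's inequality, $\|Zu\|\le C$ outside an event of probability $c_1/2$. When both hold, the conditional density of $r$ is at least $c$ on $\{\|z\|\le3\}$.

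Consider the points $z$ whose component along $\omega_j$ has the sign of $\langle\omega_j,Zv\rangle$ and size below $\min\{x,1\}$, and whose orthogonal component has norm in $[1,2]$. These points lie in $S$ and cause a flip. Their volume is at least $cx$, because $x\le2R$. This proves the claim.

The count $M=\sum_{j\in I}\mathbf 1\{F_j,\ r\in S\}$ thus satisfies $\mathbb EM\ge c|I|x$ and $\mathbb EM^2\le C(|I|x+|I|^2x^2)$. Now use $\mathbb P(M>0)\ge(\mathbb EM)^2/\mathbb EM^2$.

(d) For $B=1$, each $F_j$ is the event $\operatorname{sgn}r\ne\operatorname{sgn}r'$. The volume argument in (c), with no orthogonal component and no restriction to $S$, gives the lower bound. ∎

**Lemma 5 (Mean sign).** If $\|u\|,\|u'\|\le R$, there are $a_j,\tilde a_j\in[c,C]$ such that

$$
\mathbb E\zeta_j=a_ju_j,\qquad
|\mathbb Ef_j-\tilde a_jv_j|\le C|u_j|\,(\|u\|+\|u'\|)\,x .
$$

*Proof.* Conditioning on $Z_j$, as in Wang et al. (2026, Appendix C.5), gives $\mathbb E\zeta_j=\psi(u_j/\sigma_j(u))$. Here $\sigma_j(u)^2=\sigma^2+\sum_{i\ne j}u_i^2$ and $\psi(z)=\mathbb E[2\Phi(\chi_jz)-1]$. The function $\psi$ is odd. Its derivative $\sqrt{2/\pi}\,\mathbb E[\chi_je^{-\chi_j^2z^2/2}]$ is bounded, and it is bounded away from zero on compact sets.

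The mean value theorem gives the first claim, and also $\psi(u_j/\sigma_j(u'))-\psi(u_j'/\sigma_j(u'))=\tilde a_jv_j$. The remaining difference $\psi(u_j/\sigma_j(u))-\psi(u_j/\sigma_j(u'))$ has size at most $C|u_j|\,|\sigma_j(u)^2-\sigma_j(u')^2|\le C|u_j|(\|u\|+\|u'\|)x$. ∎

### B.2 An envelope for each run

**Lemma 6.** Under Assumptions 1–3, with probability at least $1-N^{-10}$, both runs satisfy

$$
u_{k,j}^2\le C\Big(j^{-1-sq}e^{-c\rho_jt_k}+\eta\log(Nj)\min\{\lambda_jT,\rho_j\}\Big)
\qquad\text{for all }j\text{ and all }k\le N.
\tag{7}
$$

*Proof.* Let $R=3\|H^{1/2}\theta^*\|+1$, and let $\varsigma$ be the first $k$ with $\|u_k\|>R$. For $k<\varsigma$, Lemma 5 gives

$$
u_{k+1,j}=(1-\eta_k\rho_ja_{k,j})u_{k,j}-\eta_k\rho_j(\zeta_{k,j}-\mathbb E_k\zeta_{k,j}).
$$

We use the following inequality of Rio (2009): if $n\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{L^n}^2\le\|X\|_{L^n}^2+(n-1)\|Y\|_{L^n}^2$. For $m_k=\|u_{k,j}\mathbf 1\{k\le\varsigma\}\|_{L^n}^2$, it yields $m_{k+1}\le e^{-c\rho_j\eta_k}m_k+4n\lambda_j\eta_k^2$. Thus

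$$
m_k\le u_{0,j}^2e^{-c\rho_jt_k}+Cn\,\eta\min\{\lambda_jT,\rho_j\}.
$$

Take $n=13\log(Nj)$. By Markov's inequality, $u_{k,j}^2\mathbf 1\{k\le\varsigma\}$ exceeds $e^2$ times this bound with probability at most $(Nj)^{-13}$. Take a union bound over $j$, $k$ and the two runs.

Splitting the sum at $j=T^{2/q}$ gives $\eta\sum_j\log(Nj)\min\{\lambda_jT,\rho_j\}\lesssim\bar{\mathcal N}\log N$. Outside the exceptional event, therefore, $\|u_k\|^2\le e^2\|u_0\|^2+o(1)<R^2$ for $k\le\min\{\varsigma,N\}$. This forces $\varsigma>N$. Finally, $u_{0,j}^2\lesssim j^{-1-sq}+\eta^2\lambda_j$ gives (7). ∎

Let $\mathcal G_k\in\mathcal F_k$ be the event that (7) holds for both runs up to step $k$. Put $U_k=(1+t_k)^{-2s}+N^{-\gamma/2}$. On $\mathcal G_k$, both runs satisfy

$$
\|u_k\|^2\lesssim U_k,\qquad
\sum_{j>J}u_{k,j}^2\lesssim J^{-sq}+N^{-\gamma/2},\qquad
u_{k,j}^2\lesssim\rho_j\ \ \text{if }s\ge\tfrac12-\tfrac1q .
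\tag{8}
$$

In particular, Lemmas 4 and 5 apply on $\mathcal G_k$ with a fixed $R$.

### B.3 The gap shrinks slowly

**Lemma 7.** For stopping times $\varsigma\le\varsigma'\le N$, on $\{x_\varsigma>0\}$,

$$
\mathbb P\big(x_{\varsigma'}\le x_\varsigma/2\mid\mathcal F_\varsigma\big)\le C\,\mathbb E\Big[\sum_{\varsigma\le l<\varsigma'}x_l\,\Big|\,\mathcal F_\varsigma\Big].
$$

*Proof.* By Lemma 4(a), the right side bounds the probability that a given coordinate flips during $[\varsigma,\varsigma')$. A coordinate of $v$ changes only when it flips. If the gap halves, the flipped coordinates must therefore carry at least three quarters of $\sum_jv_{\varsigma,j}^2$. Apply Markov's inequality to this fraction. ∎

## C Predictability horizon (Proof of Theorem 2)

For $B=1$, the gap equals $\varepsilon$ until the first flip. If that flip occurs by step $N/2$, the gap jumps to at least $2\kappa\eta\rho_1-\varepsilon\ge c_\delta\eta$. Lemma 4(a,d) and Lemma 6 then give both claims. From now on, let $B\ge2$.

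### C.1 Separation is no faster than $h$

It suffices to treat each summand of (1) separately. Let $n\le N$ be an integer.

**The dimension term.** Before the first flip, each step contains a flip with probability at most $Cd\varepsilon$. Hence $\mathbb P(N_{\rm sep}\le n)\le Cnd\varepsilon$.

**The polynomial terms.** Fix $y\in[\varepsilon,\eta]$, and let $\varsigma$ be the first step with $x_k\ge2y$. We claim that

$$
\mathbb P(\varsigma\le n)\le Cny\,(\eta/y)^{2/q}.
\tag{9}
$$

We may assume $ny\le1$. Let $n_j$ count the flips of coordinate $j$ before step $\min\{n,\varsigma\}$. Each has conditional probability at most $Cy$, so $\mathbb En_j^2\le Cny$.

If $\varsigma\le n$, then $y^2\le\|v_\varsigma-v_0\|^2\le4\eta^2\sum_j\lambda_jn_j^2$. Since the $n_j$ are integers, this implies $\sum_j\min\{1,4\eta^2\lambda_j/y^2\}\,n_j^2\ge1$. The weights in this sum total $O((\eta/y)^{2/q})$, so Markov's inequality proves (9).

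Taking $y=\varepsilon$ gives the term for $q>2$. Taking $y=c_\delta\eta/2$ gives the term $\eta^{-1}$ for $q<2$.

**The term for $q=2$.** Expand $x_{k+1}^2$ and use the subadditivity of $\log(1+\cdot)$. For $x_k>0$,

$$
\log_+\frac{x_{k+1}^2}{x_k^2}\le\sum_j\Big[\frac{4\eta\rho_j|v_{k,j}|}{x_k^2}+\log\Big(1+\frac{4\eta^2\lambda_j}{x_k^2}\Big)\Big]\mathbf 1_{F_j}.
$$

By Cauchy–Schwarz and $\sum_j\log(1+a^2/j^2)\le\pi a$, the brackets sum to $O(\eta/x_k)$. By Lemma 4(a), the conditional expectation of the left side is at most $C\eta$. A zero gap stays zero, so Markov's inequality gives $\mathbb P(N_{\rm sep}\le n)\le Cn\eta/\log(c_\delta\eta/\varepsilon)$. This suffices because $\varepsilon\le c_\delta\eta/4$.

**The double logarithm.** Lemma 4(a) gives $\mathbb E_kx_{k+1}^2\le2x_k^2+C\eta^2x_k$. By Jensen's inequality, $z_k=\mathbb E\min\{1,x_k/\eta\}$ satisfies $z_{k+1}\le C\sqrt{z_k}$. Hence $z_k\le C^2(\varepsilon/\eta)^{2^{-k}}$. With $L=\log\log(\eta/\varepsilon)$,

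$$
\mathbb P(N_{\rm sep}\le n)\le C^2c_\delta^{-1}\,n\exp(-2^{-n}e^L).
$$

Suppose $n\le L/C_\delta$. Then either $n=0$, or $L\ge C_\delta$ and the bound is at most $\delta$ for large $C_\delta$.

### C.2 Separation is no slower than $h$

We divide the trajectory into stages. The construction is aborted if $\mathcal G_k$ fails or $k>N/2$.

**A preliminary stage.** Let $y_d=\kappa\eta\inf_{j\le d}\rho_j\asymp\eta d^{-q/2}$. If $\varepsilon<y_d$, wait for the first flip. By Lemma 4(c), this takes $O(1+1/(d\varepsilon))$ steps in expectation, and it raises the gap to at least $y_d$.

**The main stages.** A stage starts from a gap $y$ with $\max\{\varepsilon,y_d\}\le y<c_\delta\eta$. It *succeeds* when the gap reaches

$$
\Gamma(y)=\max\{2y,\ \eta y^{q/2}\},
$$

and it *fails* if the gap first drops to $y/2$ or below. After a success, a new stage starts unless the gap is at least $c_\delta\eta$.

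During the stage, any flip in $I=\{j\le d:\kappa\eta\rho_j\ge\Gamma(y)\}$ produces a success. For large $N$ we have $\Gamma(y)\le2c_\delta\eta$. Since $y\ge y_d$, it follows that $|I|\gtrsim(\eta/\Gamma(y))^{2/q}$ when $c_\delta$ is small. By Lemma 4(c), each step ends the stage with probability at least

$$
\pi(y)=c\min\{1,\ y(\eta/y)^{2/q}\}.
$$

The expected duration of the stage is thus at most $1/\pi(y)$. By Lemma 7, it fails with probability at most

$$
C\,\Gamma(y)/\pi(y)\lesssim\Gamma(y)+(y/\eta)^{2/q}.
$$

For the last inequality, note that $\Gamma(y)>2y$ implies $\pi(y)=c$.

**Summing over stages.** The starting levels $y_i$ at least double, and they stay below $c_\delta\eta$. The total failure probability is therefore $O(\eta+c_\delta^{2/q})$, which we make smaller than $\delta/3$. The expected total duration is at most

$$
C\,\mathbb E\sum_i\Big(1+\eta^{-1}(y_i/\eta)^{2/q-1}\Big).
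$$

The second summands total $O(h(\varepsilon))$ in each of the three cases of (1). For $q\ge2$, they also dominate the first summands.

For $q<2$ we must count the stages. The numbers $L_i=\log(\eta/y_i)>0$ satisfy

$$
L_{i+1}\le\tfrac q2\big(L_i+\log(1/\eta)\big),\qquad L_{i+1}\le L_i-\log2 .
$$

The first inequality brings $L_i$ to $O(\log(1/\eta))$ within $O(1+\log\log(\eta/\varepsilon))$ stages. The second allows $O(\log(1/\eta))$ further stages. The count is again $O(h(\varepsilon))$.

By Markov's inequality, all stages end within $C_\delta h(\varepsilon)\le N/2$ steps with probability at least $1-\delta/3$. Adding the probabilities of a failure and of $\mathcal G_N^c$ completes the proof. ∎

## D FSL for the gap (Proof of Theorem 1)

We first derive a two-sided inequality for $X_k=\mathbb E[x_k^2]$, which yields the upper bounds. Moment inequalities alone cannot give the lower bounds, because two identical runs also satisfy them. We therefore prove that the gap sustains itself along the trajectory.

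### D.1 A nonlinear convolution inequality

Let $\tilde K(t)=\min\{K(t),(1+t)^{-1}\}$, and define

$$
\mathcal I_k=\sum_{l<k}K(t_k-t_l)\,\eta_l^2\,\mathbb E[x_l],\qquad
\mathcal R_k=\sum_{l<k}\tilde K(t_k-t_l)\,\eta_lU_lX_l .
$$

**Lemma 8.** For $k\le N$,

$$
c\,\mathcal I_k-C\mathcal R_k-CN^{-7}\ \le\ X_k\ \le\ C\big(\eta^2K(t_k)+\mathcal I_k+\mathcal R_k\big).
\tag{10}
$$

Only the lower bound requires $d\ge C_0T^{2/q}$.

*Proof.* We have the identity

$$
\mathbb E_lv_{l+1,j}^2=v_{l,j}^2-2\eta_l\rho_jv_{l,j}\,\mathbb E_lf_{l,j}+4\eta_l^2\lambda_j\,\mathbb P(F_j\mid\mathcal F_l).
$$

On $\mathcal G_l$, Lemma 4 gives $\mathbb P(F_j\mid\mathcal F_l)\asymp x_l$. Apply Lemma 5 to the middle term and Young's inequality to its error. With $e_{l,j}=\eta_l\rho_ju_{l,j}^2U_lx_l^2\mathbf 1_{\mathcal G_l}$, we obtain on $\mathcal G_l$

$$
e^{-C\rho_j\eta_l}v_{l,j}^2+c\lambda_j\eta_l^2x_l-Ce_{l,j}
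\le\mathbb E_lv_{l+1,j}^2\le
e^{-c\rho_j\eta_l}v_{l,j}^2+C\lambda_j\eta_l^2x_l+Ce_{l,j}.
$$

Deterministically, $|v_{l,j}|\lesssim\rho_jN$. Off $\mathcal G_l$, the same inequalities thus hold with an error $O(\lambda_jN^2)$. By Lemma 6, these errors contribute $O(N^{-7})$ in total.

Take expectations, unroll in $l$, and sum over $j$ using (5). The initial term is $O(\eta^2K(t_k))$, because $v_{0,j}^2\lesssim\eta^2\lambda_j$. For the terms $e_{l,j}$, we use

$$
\sum_j\rho_ju_{l,j}^2e^{-c\rho_jt}\lesssim\tilde K(t)\qquad\text{on }\mathcal G_l .
$$

The bound by $K(t)$ follows from $u_{l,j}^2\lesssim\rho_j$ in (8). The bound by $(1+t)^{-1}$ follows from $\rho_je^{-c\rho_jt}\lesssim(1+t)^{-1}$ and $\|u_l\|\lesssim1$. Finally, $\eta^2K(t_k)\gtrsim N^{-4}$ absorbs the error $N^{-7}$ in the upper bound. ∎

### D.2 Upper bounds

For every $\vartheta>0$, we have $\eta_l^2\,\mathbb Ex_l\le\vartheta\eta_lX_l+\eta_l^3/\vartheta$. Taking $\vartheta=1$ in (10) and applying Grönwall's inequality gives, for any fixed $t_*$,

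$$
X_k\le C(t_*)\,\eta^2\qquad\text{when }t_k\le t_*.
\tag{11}
$$

**The case $q>2$.** Put $\bar X_k=\eta^2K(t_k)+\sum_{l<k}K(t_k-t_l)\eta_l^3$. Since $K$ is integrable, $\bar X_k\lesssim\eta^2$. Also,

$$
\sum_{i\le l<k}\eta_lK(t_k-t_l)K(t_l-t_i)\lesssim K(t_k-t_i),
$$

because one of the two lags is at least half their sum. Hence

$$
\sum_{l<k}\eta_lK(t_k-t_l)\bar X_l\lesssim\bar X_k .
\tag{12}
$$

Given $\vartheta$, choose $t_*$ so that $U_l\le\vartheta$ for $t_l>t_*$. By (11), the terms of $\mathcal R_k$ with $t_l\le t_*$ total at most $C_\vartheta\eta^2K(t_k)$. Therefore

$$
X_k\le C_\vartheta\bar X_k+C\vartheta\sum_{l<k}\eta_lK(t_k-t_l)X_l .
$$

For small $\vartheta$, induction and (12) give $X_k\lesssim\bar X_k$.

The steps $l\le N/2$ contribute at least $c\eta^2TK(T)$ to $\bar X_N$. The term $\eta^2K(T)$ is thus negligible, which proves the upper bound in (2). Splitting $\mathcal R_N$ at $t_l=\sqrt T$ and using (12), we also obtain

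$$
\mathcal R_N\lesssim\eta^2\sqrt T\,K(T)+(T^{-s}+N^{-\gamma/2})\bar X_N=o(\bar X_N).
\tag{13}
$$

**The case $q\le2$.** Let $X^*=\max_kX_k$. Then $\mathcal I_k\lesssim\bar{\mathcal N}\sqrt{X^*}$. Splitting at $t_l=t_k/2$ gives

$$
\mathcal R_k\lesssim\Big((1+t_k)^{-\min\{2s,1\}}\log(2+t_k)+N^{-\gamma/2}\log N\Big)X^* .
$$

Choose $t_*$ so that the term $C\mathcal R_k$ in (10) is at most $X^*/2$ when $t_k>t_*$. Together with (11), this gives $X^*\lesssim\eta^2+\bar{\mathcal N}\sqrt{X^*}$. Since $\eta\lesssim\bar{\mathcal N}$,

$$
X^*\lesssim\bar{\mathcal N}^2,\qquad \mathcal R_N\lesssim N^{-c}\,\bar{\mathcal N}^2 .
\tag{14}
$$

For $q<2$, Assumption 2 gives $\bar{\mathcal N}\asymp\eta T^{2/q-1}\asymp\sum_lK(T-t_l)\eta_l^2$. For $q=2$, we have $\bar{\mathcal N}\asymp\eta\log T$. This proves the remaining upper bounds.

**The gap is uniformly small.** For a small constant $\nu>0$, define

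$$
\mathcal G_k'=\mathcal G_k\cap\Big\{\max_{l\le k}x_l\le N^{-\nu}\Big\}.
$$

We claim that $\mathbb P(\mathcal G'_N)\to1$. Steps with $t_l\ge N^{\gamma/4}$ are covered by (8). Split $[0,N^{\gamma/4})$ into $\lceil N^{\gamma/2}\rceil$ equal intervals. Since $|x_{l+1}-x_l|\le C\eta_l$, the gap varies by $O(N^{-\gamma/4})$ within each interval. For every $q$ we have shown $X_l\lesssim N^{-2\gamma}$, so the gap at the first step of an interval exceeds $N^{-\gamma/4}$ with probability $O(N^{-3\gamma/2})$. A union bound proves the claim.

### D.3 Exposure passes from one window to the next

A *window* is a half-open interval $W\subset[0,T)$ of intrinsic time. Its exposure is $A(W)=\sum_{l:\,t_l\in W}x_l$. Flips during $W$ are stored in a block of coordinates that relax too slowly to erase them. That block then keeps the gap open during the next window.

**Lemma 9 (Transfer of exposure).** There is $c_*\in(0,\frac14]$ such that, for every $a_0\in(0,1]$, there are $\tau_1,\mu>0$ with the following property for large $N$. Let $W=[t,t+\tau)$ and $W'=[t+\tau,t+\tau+\tau')$ be windows with

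$$
\tau\ge\tau_1,\qquad \tau/2\le\tau'\le2\tau,\qquad \max\{t,\tau\}\ge T/32 .
$$

Then, for $a_0\le a\le\tau^{2/q}$,

$$
\mathbb P\Big(A(W)\ge a,\ \ A(W')<c_*\sqrt a\,\tau^{1/q},\ \ \mathcal G_N'\Big)\le\tau^{-\mu}.
$$

*Proof.* Let $J=\lceil L\tau^{2/q}\rceil$, with a constant $L\ge1$ chosen below, and let $I=\{J+1,\dots,2J\}$. We take $C_0$ large enough that $2J\le d$. In this proof, $f_l$ is restricted to $I$. With $\eta_N=\eta_{N-1}$, put

$$
w_l=\big((\theta_{l,j}-\theta'_{l,j})/\eta_l\big)_{j\in I},\qquad Y_l=\|w_l\|^2 .
$$

Since the schedule is non-increasing,

$$
Y_{l+1}\ge\|w_l-f_l\|^2=Y_l+\Xi_l,\qquad \Xi_l=-2\langle w_l,f_l\rangle+\|f_l\|^2 .
$$

**Drift and variance.** Fix a step with $t_l\in W\cup W'$, and work on $\mathcal G_l'$. Because $\max\{t,\tau\}\ge T/32$, (8) shows that $U_l\sum_{j\in I}u_{l,j}^2$ is polynomially small in $N$. After decreasing $\nu$ if necessary, Lemmas 4(c) and 5 give

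$$
\mathbb E_l\Xi_l\ge4c_2Jx_l-C_2\rho_J\eta_lY_l-N^{-\nu}\sqrt{Y_l}\,x_l ,
\tag{15}
$$

with $c_2,C_2$ independent of $L$ and $a_0$. Choose $L$ so that $4C_2\rho_J\tau\le0.1$.

Put $\beta=J^{-1}+N^{-\nu/2}$. Expanding the squares and using Lemma 4(a,b) gives

$$
\mathbb E_l\Xi_l^2\lesssim(x_l+Jx_l^{3/2})(Y_l+J)\le\beta Jx_l\,(Y_l+J).
\tag{16}
$$

**A Lyapunov function.** Let $l_0$ be the first step in $W$. Define

$$
A_l=\min\Big\{a,\sum_{l_0\le i<l}x_i\Big\},\qquad V_l=Y_l+c_2J(2a-A_l).
$$

Then $V_{l+1}\ge V_l+\Xi_l'$, where $\Xi_l'=\Xi_l-c_2J(A_{l+1}-A_l)$ and $0\le A_{l+1}-A_l\le x_l$. We have $Y_l\le2\|w_l-f_l\|^2+8J$ and $V_l+\Xi'_l\ge\|w_l-f_l\|^2+c_2Ja$. Hence, for some $\Lambda=\Lambda(a_0)\ge2$,

$$
V_l+\Xi_l'\ge V_l/\Lambda .
\tag{17}
$$

Let $b=c_3\log\tau$, with $c_3=c_3(a_0)$ small, and set $M_l=(2c_2Ja/V_l)^b$. We claim that, for $\tau_1$ large,

$$
\mathbb E_lM_{l+1}\le e^{bC_2\rho_J\eta_l}M_l+N^{-2}.
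\tag{18}
$$

First suppose $Y_l>N^\nu J^2$. Then (17) and $a\le J$ give $M_{l+1}\le N^{-\nu b/2}\le N^{-2}$.

Now suppose $Y_l\le N^\nu J^2$. The last term in (15) is then at most $c_2Jx_l$. Using (16) and $x_l\le\beta$, we get

$$
\mathbb E_l\Xi_l'\ge2c_2Jx_l-C_2\rho_J\eta_lV_l,\qquad
\mathbb E_l(\Xi_l')^2\le C(a_0)\,\beta Jx_lV_l .
$$

For $b\ge1$ and $1+z\ge1/\Lambda$, Taylor's theorem gives $(1+z)^{-b}\le1-bz+b^2\Lambda^{b+2}z^2$. By (17), this applies to $z=\Xi'_l/V_l$, so

$$
\frac{\mathbb E_lM_{l+1}}{M_l}\le1+bC_2\rho_J\eta_l-\frac{bJx_l}{V_l}\Big(2c_2-C(a_0)\,b\Lambda^{b+2}\beta\Big).
$$

Since $\tau\le N$, we have $\beta\le2\tau^{-\min\{2/q,\nu/2\}}$. The last bracket is therefore positive when $c_3$ is small and $\tau_1$ is large. This proves (18).

**Conclusion.** Stop at the first $l\ge l_0$ at which $\mathcal G_l'$ fails, or $t_l\notin W\cup W'$, or $V_l\le\frac32c_2Ja$. We have $M_{l_0}\le1$, and the elapsed intrinsic time is at most $4\tau$. By (18), the stopped value of $M$ has mean at most $2e^{0.1b}$. By Markov's inequality, the third stopping condition holds with probability at most

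$$
2\big(\tfrac34e^{0.1}\big)^b\le\tau^{-\mu}.
$$

Suppose this event does not occur, and that $\mathcal G'_N$ holds and $A(W)\ge a$. At every step in $W'$, we then have $A_l=a$ and $Y_l\ge c_2Ja/2$. Hence $x_l\gtrsim\rho_J\eta_l\sqrt{Ja}$. The learning rates in $W'$ sum to at least $\tau/4$, so

$$
A(W')\gtrsim\tau J^{(1-q)/2}\sqrt a\asymp\tau^{1/q}\sqrt a .
$$

The constants in this last step do not depend on $a_0$. ∎

### D.4 Every late window has large exposure

**Proposition 10.** Under the hypotheses of Theorem 1, there is a constant $\tau_0$ such that every window $W\subset[T/8,T)$ of length $\tau\in[\tau_0,T/16]$ satisfies

$$
\mathbb P\big(A(W)\ge c\,\tau^{2/q}\big)\ge\tfrac12 .
$$

*Proof.* **Initial exposure.** Apply Theorem 2 with $\delta=1/8$. With probability at least $7/8$, the gap reaches $c_\delta\eta/4$ at some first step $\varsigma\le Ch(\varepsilon)$. This is trivial if $\varepsilon\ge c_\delta\eta/4$.

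On this event, let $\varsigma'$ be the first $k\ge\varsigma$ such that $x_k\le x_\varsigma/2$ or $\sum_{\varsigma\le l\le k}x_l\ge a_0$. Then $\varsigma'-\varsigma\lesssim1/\eta$. By Lemma 7, the first alternative has probability at most $Ca_0$. Fix $a_0\le1$ so that this is at most $1/8$. For large $C_0$ we have $t_{\varsigma'}<T/32$, and so

$$
\mathbb P\big(A([0,T/32))\ge a_0\big)\ge\tfrac34 .
\tag{19}
$$

**A chain of windows.** Write $W=[t,t+\tau)$ and $t^\circ=t-\tau\ge T/16$. Partition $[0,t^\circ)$ and $[t^\circ,t)$ into consecutive windows with respective lengths

$$
\frac{t^\circ}2,\ \frac{t^\circ}4,\ \dots,\ \frac{t^\circ}{2^m},\ \frac{t^\circ}{2^m}
\qquad\text{and}\qquad
\frac\tau{2^{m'}},\ \frac\tau{2^{m'}},\ \frac\tau{2^{m'-1}},\ \dots,\ \frac\tau2 .
$$

Choose $m,m'$ so that both smallest lengths lie in $[\tau_0,2\tau_0)$. If $m'=0$, the second interval is left whole. Appending $W$ gives windows $W_1,\dots,W_n=W$ with lengths $\ell_i$. For $\tau_0\ge\tau_1$, consecutive pairs satisfy the conditions of Lemma 9. Moreover $W_1\supset[0,T/32)$ and $2^n\gtrsim T/\tau_0$.

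Set $a_1=a_0$ and $a_{i+1}=c_*\sqrt{a_i}\,\ell_i^{1/q}$. The ratios $z_i=a_i\ell_i^{-2/q}$ satisfy

$$
\tfrac{c_*}4\sqrt{z_i}\le z_{i+1}\le\sqrt{z_i}.
$$

Thus $a_i\le\ell_i^{2/q}$ for all $i$. Also $a_i\ge a_0$, provided $c_*\tau_0^{1/q}\ge1$. Since $z_1\ge a_0T^{-2/q}$, for large $N$ we have

$$
z_n\ge(c_*/4)^2\,z_1^{\,2^{1-n}}\ge c_*^2/32 .
$$

Choose $\tau_0$ so large that $\sum_i\ell_i^{-\mu}\le C\tau_0^{-\mu}\le1/8$. Combine Lemma 9 along the chain with (19) and $\mathbb P(\mathcal G_N')\ge7/8$. This gives $A(W)\ge a_n\ge c_*^2\tau^{2/q}/32$ with probability at least $1/2$. ∎

### D.5 Completion of the proof

Monotonicity of the schedule gives $t_l\ge lT/N$. Hence $\eta_l\ge\kappa\eta$ whenever $t_l\le T/2$.

**The case $q\le2$.** Proposition 10 with $W=[T/8,3T/16)$ gives

$$
\mathcal I_N\gtrsim K(T)\,\eta^2\,T^{2/q}\asymp(\eta T^{2/q-1})^2 .
$$

By (14), the negative terms in (10) are of smaller order. This proves the lower bounds for $q<2$ and $q=2$.

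**The case $q>2$.** Let $W_i=[T-(i+1)\tau_0,\,T-i\tau_0)$. Suppose $i\ge1$ and $W_i\subset[T/8,T)$. Proposition 10 gives $\mathbb EA(W_i)\gtrsim1$. Every learning rate in $W_i$ is at least every learning rate in the later window $W_{i-1}$, and the latter rates sum to at most $\tau_0+1$. Therefore

$$
\sum_{t_l\in W_i}K(T-t_l)\,\eta_l^2\,\mathbb Ex_l
\gtrsim K(i\tau_0)\max_{t_l\in W_{i-1}}\eta_l^2
\gtrsim\sum_{t_l\in W_{i-1}}K(T-t_l)\,\eta_l^3 .
$$

Summing over $i$ gives $\mathcal I_N\gtrsim\sum_{T/4\le t_l<T}K(T-t_l)\eta_l^3$. The omitted terms of $\bar X_N$ total $O(\eta^2TK(T))$, which is the order of the contribution from $t_l\in[T/4,T/2)$. Hence $\mathcal I_N\gtrsim\bar X_N$. By (10) and (13), $X_N\gtrsim\bar X_N$. This completes the proof of Theorem 1. ∎

## E Data scaling (Proof of Corollary 3)

For the schedule (3), we have $T\asymp D^{1/(2\alpha)}$ and $\eta T^{2/q-1}\asymp D^{-s/\alpha}$. Since $\alpha>1/2$, Assumption 2 holds for this schedule, with or without its first step.

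**Preconditioned SGD.** For (4), the Gaussian fourth-moment formula gives

$$
\mathbb E_kv_{k+1,j}^2=(1-c_P\eta_k\rho_j)^2v_{k,j}^2+\frac{c_P^2\lambda_j\eta_k^2}{B}\,(x_k^2+v_{k,j}^2).
$$

Consequently,

$$
X_k\le\sum_j\mathbb E[v_{0,j}^2]\,e^{-c\rho_jt_k}+C\sum_{l<k}K(t_k-t_l)\,\eta_l^2X_l .
$$

The weights in the last sum total $O(\bar{\mathcal N})=o(1)$, so induction gives $X_k\le2\varepsilon^2$. Similarly, $\sum_{l<k}\eta_l^2K(t_k-t_l)K(t_l)\lesssim\bar{\mathcal N}K(t_k)$. Hence $\mathbb E[v_{0,j}^2]\lesssim\eta^2\lambda_j$ implies $X_k\lesssim\eta^2K(t_k)$.

This initial bound holds after the step containing the replaced example. Restarting there gives $\mathbb E[x_N^2]\lesssim\eta^2K(T)\asymp D^{-1-s/\alpha}$.

**SignSGD.** After the first step, both iterates have entries $\pm\eta$, so Assumption 3 holds for the remaining run.

Their first coordinates differ with probability at least $c$. To see this, choose a constant $M$ such that the shared examples contribute less than $M$ in absolute value to the first gradient coordinate, with probability at least $1/2$. Because the label noise is Gaussian, the original example contributes more than $M$, and its replacement less than $-M$, each with probability bounded below. These three events are independent.

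On their intersection, $x_1\gtrsim\eta$, so the horizon is $O(1/\eta)=o(N)$. Apply Theorem 1 conditionally on the first step, using its upper bound always and its lower bound on this event. It remains to evaluate (2).

For $q<2$, the right side of (2) has order $(\eta T^{2/q-1})^2\asymp D^{-2s/\alpha}=D^{-1-s/\alpha+1/(q\alpha)}$.

For $q>2$, we have $\eta_l\asymp\eta\,((T-t_l)/T)^{p/(p+1)}$. Put $a=2p/(p+1)$, which exceeds $1-2/q$. Then

$$
\sum_{l<N}K(T-t_l)\,\eta_l^3\lesssim\eta^2T^{-a}\int_0^T(1+t)^{a-2+2/q}\,dt\asymp\eta^2T^{2/q-1}.
$$

The first half of the schedule gives a matching lower bound. Finally, $\eta^2T^{2/q-1}\asymp D^{-1-s/\alpha+1/(2\alpha)}$. ∎
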